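# Localizing the Dependence Value: A Threshold for Approximate Inference in Bayesian Networks of Any Indegree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximate inference in a Bayesian network is tractable when its dependence value is bounded. This value is a product over all nodes, so it typically grows exponentially with the network. We ask whether it suffices to bound the product over a single node and its children. We define such a *local dependence value* $L_{\mathbf e}$ and show that inference has a computational threshold at Euler's number $\mathrm e$. Below it, the Gibbs sampler on $n$ unobserved nodes has spectral gap at least $(1-\ln L_{\mathbf e})/n$, and posterior probabilities admit a fully polynomial randomized relative approximation. No bound on indegree, cardinality, tree-width or the amount of evidence is needed. Above the threshold, approximation is NP-hard. The main tool is a perturbation theorem for spectral gaps that does not depend on the number of variables in a factor.

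*Keywords:* Approximate Inference, Bayesian Networks, Dependence Value, Gibbs Sampling, Parameterized Complexity.

## 1. Introduction

Posterior probabilities in Bayesian networks are NP-hard to approximate [8], so every efficient approximation algorithm must constrain its input. Kwisthout [18] classified such constraints by their parameterized complexity. Two of his parameters are built from the *dependence strength* of a node, which measures how far its parents can change its probabilities. The *dependence value* $D_{\mathbf e}$ is the product of all strengths, and bounding it makes approximation tractable [7]. The *local variance bound* $B$ is their maximum, and bounding it does not, unless the number of query and evidence nodes is bounded too [9]. The tractability results thus limit the total dependence in the network, or in the evidence. They do not cover a large network with many observations in which every part is weakly dependent.

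In this paper we ask whether the dependence value can be *localized*: is it enough that, for each variable, the strengths of the tables containing it have a small product? The difficulty is the indegree. A single table couples a variable to all of its co-parents, and known local criteria charge for each of them. For tables on $k$ variables, Dobrushin's criterion loses a factor of order $k$ [11, 22], and Barvinok's loses a factor of order $\sqrt k$ [2].

We show that this loss can be removed. The standard form of Dobrushin's criterion gives a table on $k$ unobserved variables the weight $(k-1)/2$. We prove that the weight can be capped at $1$, and that the constant in the resulting condition is optimal. The same method localizes the bounded-variance condition of [9]. It also gives a parameter, never larger than $D_{\mathbf e}$, for which inference is fixed-error randomized tractable.

Section 2 fixes notation and Section 3 proves the perturbation theorem. We compare with known results in Section 4.1 and derive the new complexity results in Section 4.2. Section 5 concludes.

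## 2. Preliminaries

### 2.1. Bayesian networks

Let $\mathcal B$ be a discrete Bayesian network with rational tables and encoding size $|\mathcal B|$. The parents of a node $V$ are denoted $\pi(V)$. Let $\mathbf e$ be an assignment to a set $\mathbf E$ of observed nodes, with $\Pr(\mathbf e)>0$. We number the unobserved nodes $1,\dots,n$. The *family* of $V$ is its set of unobserved table variables, $A_V=(\{V\}\cup\pi(V))\setminus\mathbf E$. The *strength* of $V$ is

$$\lambda_V=\max_{v,\mathbf p,\mathbf p'}\frac{\Pr(v\mid \mathbf p)}{\Pr(v\mid \mathbf p')},$$

where the value $v$ and the parent assignments $\mathbf p,\mathbf p'$ are consistent with $\mathbf e$. We read $0/0$ as $1$, and a positive number divided by $0$ as $\infty$. The dependence value is $D_{\mathbf e}=\prod_V\lambda_V$.

Unlike [18], we only compare entries for the same value $v$, which can only lower a strength. We also count observed nodes explicitly. This is necessary, since observed children of uniform roots can encode Satisfiability.

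**Definition 2.1 (local dependence value).** Let $J$ be the set of nodes $V$ with $|A_V|\ge2$. Put $a_V=1/2$ if $|A_V|=2$, and $a_V=1$ if $|A_V|\geq3$. Then

$$L_{\mathbf e}=\max_{1\le i\le n}\ \prod_{V\in J:\ i\in A_V}\lambda_V^{a_V}.$$

The product involves only node $i$ and its children.

Our running example is a diagnostic network with $n$ unobserved roots and arbitrary priors. Each root is a parent of four observed findings. Each finding has $d\ge3$ parents, and its likelihood ranges from $0.4$ to $0.5$. Here $D_{\mathbf e}=1.25^{4n/d}$ and $\Pr(\mathbf e)\le 2^{-4n/d}$, whereas $L_{\mathbf e}=1.25^4\approx2.44$.

Suppose that $\lambda_V<\infty$ for all $V\in J$. For each such node, write $\Pr(v\mid\mathbf p)$ as $\min_{\mathbf p'}\Pr(v\mid\mathbf p')$ times a factor $w_V$ with values in $[1,\lambda_V]$. Collecting all terms that involve at most one unobserved variable gives

$$\Pr(x,\mathbf e)=z\,\mu(x)\prod_{V\in J}w_V(x_{A_V}).\tag{1}$$

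Here $z>0$ is a constant and $\mu$ is a product distribution. Both are computable in polynomial time.

### 2.2. Approximation

Given $\mathcal B$, $\mathbf e$, an assignment $\mathbf h$ to unobserved nodes $\mathbf H$, and $0<\epsilon<1$, the problem **aa-CProb** asks for $\Pr(\mathbf h\mid\mathbf e)$ up to absolute error $\epsilon$. The problem **ra-CProb** asks for it up to a factor $1\pm\epsilon$. A randomized algorithm with failure probability $\delta$ is *fully polynomial* if its running time is polynomial in $|\mathcal B|$, $1/\epsilon$ and $\ln(1/\delta)$.

Following [18, Section 4.1.1], we place the decision variant of a parameterized problem in the fixed-error randomized tractable class $\mathsf{FERT}$ if it is solved with a number of samples bounded by a function of the parameters times a polynomial in the input size. Donselaar [12] justifies this convention.

### 2.3. Gibbs sampling

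Let $\nu$ be a distribution on a finite product $\Omega_1\times\dots\times\Omega_n$. A *pinning* of $\nu$ is $\nu$ conditioned on a positive-probability assignment to a possibly empty set of coordinates. For $A\subseteq[n]$, let $P_Ag=\mathbb E_\nu[g\mid x_A]$. This is an orthogonal projection in $L^2(\nu)$.

The *Gibbs sampler* resamples a uniformly chosen coordinate conditionally on the others. Its operator $K=\frac1n\sum_iP_{[n]\setminus\{i\}}$ is self-adjoint with spectrum in $[0,1]$. Define

$$\mathcal E_\nu(g)=\sum_{i=1}^n\mathbb E_\nu\operatorname{Var}_\nu(g\mid x_{[n]\setminus\{i\}})=n\langle g,(I-K)g\rangle_\nu.$$

The spectral gap of $K$ is at least $c/n$ exactly when $c\operatorname{Var}_\nu g\le\mathcal E_\nu(g)$ for all $g$. In that case, contraction in $L^2(\nu)$ and Cauchy–Schwarz show that any initial distribution $\mu\le D\nu$ satisfies

$$\|\mu K^t-\nu\|_{\mathrm{TV}}\le\sqrt D\,\exp(-ct/n).\tag{2}$$

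## 3. Local perturbation analysis

The Holley–Stroock principle [16] says that reweighting a distribution by a function with values in $[1,D]$ lowers its spectral gap by at most a factor $D$. We prove a local version. The induction needs a second inequality, which limits how much can be learned about a function by observing blocks of variables.

A *packing* assigns weights $\rho_A\ge0$ to the nonempty sets $A\subseteq[n]$ such that $\sum_{A\ni i}\rho_A\le1$ for every $i$.

**Definition 3.1 (stability).** For $c>0$, a distribution $\nu$ is *$c$-stable* if, for all functions $g$ and packings $\rho$,

$$\text{(a)}\quad c\sum_A\rho_A\operatorname{Var}_\nu(P_Ag)\le\operatorname{Var}_\nu g,\qquad\qquad\text{(b)}\quad c\operatorname{Var}_\nu g\le\mathcal E_\nu(g).$$

Condition (a) is equivalent to the following, for all packings $\rho$ and all functions $h_A$ depending only on $x_A$:

$$\text{(a}'\text{)}\quad c\operatorname{Var}_\nu\Big(\sum_A\rho_Ah_A\Big)\le\sum_A\rho_A\operatorname{Var}_\nu h_A.$$

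To see this, put $G=\sum_A\rho_Ah_A$ and $Q=\sum_A\rho_A\operatorname{Var}h_A$. Under (a), Cauchy–Schwarz gives

$$\operatorname{Var}G=\sum_A\rho_A\operatorname{Cov}(h_A,P_AG)\le\sqrt{Q\operatorname{Var}G/c},$$

which is (a′). Conversely, under (a′), the choice $h_A=P_Ag$ gives $Q=\operatorname{Cov}(g,G)\le\sqrt{Q\operatorname{Var}g/c}$, which is (a). For product distributions, (a′) with $c=1$ is the variance drop lemma of Madiman and Barron [20].

We start from pairwise factors. This case uses standard coupling arguments; compare [4] and [19, Theorem 13.1].

**Lemma 3.2.** *Let $\nu\propto\mu\prod_jw_j(x_{A_j})$, where $\mu$ is a product distribution, $|A_j|=2$ and $1\le w_j\le\exp(r_j)$. If $\sum_{j:i\in A_j}r_j/2\le\beta<1$ for all $i$, then every pinning of $\nu$ is $(1-\beta)$-stable.*

*Proof.* Pinning replaces some marginals of $\mu$ by point masses, so it suffices to treat $\nu$. Its support is a product set. Let $\operatorname{Lip}(g)$ be the Lipschitz constant of $g$ for Hamming distance on this set.

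Reweighting a distribution by $\exp(\psi)$ moves it by at most $(\max\psi-\min\psi)/4$ in total variation. Indeed, under the weight $\exp(t\psi)$, the derivative of the probability of an event is the covariance of its indicator with $\psi$, and this covariance obeys that bound. It follows that changing $x_k$ moves the conditional law of $x_i$, given all other coordinates, by at most

$$C_{ik}=\sum_{j:A_j=\{i,k\}}r_j/2.$$

The matrix $C$ is symmetric, has zero diagonal, and has row sums at most $\beta$.

For (b), take two states that differ only at $k$. Update the same random coordinate in both, using a maximal coupling. Their expected distance becomes at most $\frac1n\sum_{i\ne k}(1+C_{ik})\le1-(1-\beta)/n$. Thus $K$ contracts Lipschitz constants by this factor. Applying this to a nonconstant eigenfunction proves (b).

For (a), take two assignments to $A$ that differ only at $k\in A$. Couple the two Gibbs samplers on $[n]\setminus A$ in the same way. Both are irreducible, so a stationary law of the coupled chain is a coupling of the two conditional distributions. By stationarity, its disagreement probabilities satisfy

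$$p_i\le C_{ik}+\sum_{l\notin A}C_{il}p_l\qquad(i\notin A).$$

Summing gives $1+\sum_{i\notin A}p_i\le1/(1-\beta)$, which also holds trivially if $A=[n]$. Changing $x_k$ therefore changes $P_Ag$ by at most $\operatorname{Lip}(g)/(1-\beta)$ if $k\in A$, and not at all otherwise.

Hence the operator $\sum_A\rho_AP_A$ multiplies Lipschitz constants by at most $1/(1-\beta)$. It is self-adjoint and preserves the mean-zero functions, so its eigenvalues on that space are at most $1/(1-\beta)$. This is (a). □

The next lemma says that stability after a weak observation implies almost the same stability before it. Reasoning through such observations is the method of localization schemes [6]. The self-bounding step follows the pattern of trickle-down arguments [1, 21], which we apply here to blocks of arbitrary size.

**Lemma 3.3.** *Let $X\sim\nu$, and let $\xi$ be independent of $X$. Let $T=T(\xi)\subseteq[n]$ satisfy $\Pr(i\in T)\le p$ for all $i$, where $0<p<1/n$. Let $Y$ be a finitely valued function of $(\xi,X_T)$. If every conditional law of $X$ given $Y$ is $c$-stable, then $\nu$ is $\big(c-\frac p{1-pn}\big)$-stable, provided this number is positive.*

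*Proof.* Let $\chi\geq0$ be the least constant such that $\sum_A\rho_A\operatorname{Var}_\nu(P_Ag)\le\chi\operatorname{Var}_\nu g$ for all $g$ and all packings. Every packing has total weight at most $n$, so $\chi\le n$.

The weights $\Pr(T=A)/p$ form a packing. Hence

$$\operatorname{Var}\mathbb E[g\mid Y]\le\operatorname{Var}\mathbb E[g\mid\xi,X_T]=\sum_A\Pr(T=A)\operatorname{Var}_\nu(P_Ag)\le p\chi\operatorname{Var}_\nu g.$$

Put $c'=c(1-p\chi)>0$. By the law of total variance,

$$c'\operatorname{Var}_\nu g\le c\,\mathbb E\operatorname{Var}(g\mid Y).\tag{3}$$

Apply (3) to $G=\sum_A\rho_Ah_A$, and then apply (a′) conditionally on $Y$:

$$c'\operatorname{Var}_\nu G\le\sum_A\rho_A\,\mathbb E\operatorname{Var}(h_A\mid Y)\le\sum_A\rho_A\operatorname{Var}_\nu h_A.$$

In the same way, (3) and the conditional form of (b) give

$$c'\operatorname{Var}_\nu g\le\sum_i\mathbb E\operatorname{Var}(g\mid X_{[n]\setminus\{i\}},Y)\le\mathcal E_\nu(g).$$

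Thus $\nu$ is $c'$-stable. By the minimality of $\chi$ we have $\chi\le1/c'$, so $c\chi\le1/(1-p\chi)\le1/(1-pn)$. Therefore $c'=c-pc\chi\ge c-p/(1-pn)$. □

We now construct an observation that weakens all factors at once. It uses the auxiliary variables of Edwards and Sokal [13], and is close to the event-field dynamics of Chen et al. [5].

**Theorem 3.4 (local perturbation).** *Suppose that every pinning of $\nu_0$ is $c$-stable. Let $\nu\propto\nu_0\prod_jw_j(x_{A_j})$, where the sets $A_j$ are arbitrary and $1\le w_j\le\exp(r_j)$. If*

$$\sum_{j:\,i\in A_j}r_j\le\alpha<c\qquad\text{for all }i,$$

*then every pinning of $\nu$ is $(c-\alpha)$-stable.*

*Proof.* We may assume $\alpha>0$. Choose an integer $N$ so large that $p=\alpha/N$ satisfies $pn<1$ and $\alpha/(1-pn)<c$. For $0\le k\le N$, let

$$\nu_k\propto\nu_0\prod_jw_j^{k/N},\qquad c_k=c-\frac{kp}{1-pn}.$$

We show by induction that every pinning of $\nu_k$ is $c_k$-stable. The case $k=0$ is the hypothesis.

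Draw $X$ from a pinning of $\nu_{k+1}$. Independently of $X$ and of each other, *select* the factors $j$ with probabilities $1-\exp(-r_j/N)$. Let $T$ be the union of the selected sets $A_j$. Then $\Pr(i\in T)\le\sum_{j:i\in A_j}r_j/N\le p$.

Next, using fresh independent random numbers, *mark* each selected factor with probability

$$\frac{1-w_j(X_{A_j})^{-1/N}}{1-\exp(-r_j/N)}\in[0,1].$$

Let $R$ be the set of marked factors, let $S=\bigcup_{j\in R}A_j$, and put $Y=(R,X_S)$. This observation uses $X$ only through $X_T$, as Lemma 3.3 requires.

Given $X=x$, the probability that the marked set is $R$ equals

$$\prod_jw_j(x_{A_j})^{-1/N}\ \prod_{j\in R}\big(w_j(x_{A_j})^{1/N}-1\big).$$

The second product is constant once $x_S$ is fixed. By Bayes' rule, the conditional law of $X$ given $Y$ is therefore a pinning of $\nu_k$, and so it is $c_k$-stable. Lemma 3.3 completes the induction.

Since $\nu_N=\nu$ and $c_N\to c-\alpha$ as $N\to\infty$, the theorem follows. □

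**Corollary 3.5.** *Let $\nu\propto\mu\prod_jw_j(x_{A_j})$, where $\mu$ is a product distribution, the sets $A_j$ are nonempty, and $1\le w_j\le\exp(r_j)$. Put $a_j=1/2$ if $|A_j|=2$, and $a_j=1$ otherwise. Define the* load *as $\ell=\max_i\sum_{j:i\in A_j}a_jr_j$. If $\ell<1$, then $\nu$ is $(1-\ell)$-stable.*

*Proof.* Let $\beta_i$ be the contribution of the pairwise factors to the load at $i$, and let $\alpha_i$ be that of the other factors, so that $\alpha_i+\beta_i\le\ell$. Lemma 3.2 and Theorem 3.4 directly give the constant $1-\max_i\beta_i-\max_i\alpha_i$. Since the two maxima may occur at different coordinates, we repeat their proofs with coordinate-dependent capacities.

For a positive vector $u$, call $\rho$ a *$u$-packing* if $\sum_{A\ni i}\rho_A\le u_i$ for all $i$. Say that a distribution has *capacity* $u$ if $\sum_A\rho_A\operatorname{Var}(P_Ag)\le\operatorname{Var}g$ for all $g$ and all $u$-packings. As before, this is equivalent to (a′) with $c=1$ for all $u$-packings.

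*Pairwise factors.* Let $\nu_0$ be $\mu$ reweighted by the pairwise factors only. We claim that its pinnings have capacity $u_i=1-\beta_i$. Use the coupling from Lemma 3.2, but now measure distance by giving coordinate $i$ the weight $u_i$. The matrix $C$ has row and column sums $\beta_i$. Summing the inequalities for the $p_i$ gives $\sum_{i\notin A}(1-\beta_i)p_i\le\beta_k$. The expected weighted distance is thus at most $u_k+\beta_k=1$.

If $g$ is $1$-Lipschitz for this distance, changing $x_k$ therefore changes $\sum_A\rho_AP_Ag$ by at most $\sum_{A\ni k}\rho_A\le u_k$. So this operator does not increase Lipschitz constants, and the eigenvalue argument proves the claim.

These pinnings also satisfy (b) with the constant $1-\max_i\beta_i$. We need the sharper form

$$\operatorname{Var}g\le\sum_i\frac1{u_i}\,\mathbb E\operatorname{Var}(g\mid x_{[n]\setminus\{i\}}).\tag{4}$$

To prove it, let the Gibbs sampler choose $i$ with probability $1/(\sigma u_i)$, where $\sigma=\sum_i1/u_i$. For two states differing only at $k$, one coupled step changes the expected weighted distance from $u_k$ to at most $u_k-1/\sigma+\beta_k/\sigma=(1-1/\sigma)u_k$. The gap of this sampler is thus at least $1/\sigma$, which is (4).

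*Other factors.* We use the following form of Lemma 3.3. Suppose that the conditional laws given $Y$ have capacity $u$ and satisfy (4), where $\min_iu_i\ge u_*>0$. Suppose also that $\Pr(i\in T)\le\alpha_i/N$. We claim that the unconditional law then has both properties for the vector

$$u_i'=u_i-\alpha_i/N-O(N^{-2}),\tag{5}$$

where the implied constant depends only on $n$ and $u_*$.

Work on the mean-zero functions, and let $\Pi=\sum_A\Pr(T=A)P_A$. Then $\|\Pi\|\le n/N$, and as in Lemma 3.3,

$$\langle g,(I-\Pi)g\rangle\le\mathbb E\operatorname{Var}(g\mid Y).\tag{6}$$

Let $\rho$ be a $(u-\alpha/N)$-packing, and put $M=\sum_A\rho_AP_A$. The weights $\rho_A+\Pr(T=A)$ form a $u$-packing, with operator $H=M+\Pi$ and $\|H\|\le n$. Apply (6) to $Hg$, and then conditional (a′) with $h_A=P_Ag$. This gives $H(I-\Pi)H\preceq H$. Equivalently $H^{1/2}(I-\Pi)H^{1/2}\preceq I$, that is,

$$H\preceq(I-\Pi)^{-1}\preceq I+\Pi+O(N^{-2})I.$$

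Hence $M\preceq(1+O(N^{-2}))I$, which proves capacity (5).

For (4), write $Q_i=I-P_{[n]\setminus\{i\}}$ and $\Delta=\sum_iQ_i/u_i$. Inequality (6) and the conditional form of (4) give $I-\Pi\preceq\Delta$. By the capacity just proved, $\|\Pi\|\le\max_i\alpha_i/(Nu_i')$. So (4) is inherited with the same weights, at the cost of a factor $(1-\|\Pi\|)^{-1}$. This does not by itself give the coordinate-dependent form of (4) for the vector (5), and we do not use that form. We use only the capacity statement and this scalar bound, as follows.

Apply the construction of Theorem 3.4 to the non-pairwise factors, and let $N\to\infty$. By (5), the pinnings of $\nu^{(t)}\propto\nu_0\prod_{|A_j|\ne2}w_j^t$ have capacity $1-\beta_i-t\alpha_i$ for $0\le t\le1$. At $t=1$ this is at least $1-\ell$, which proves (a).

For (b), each step multiplies the constant by at least $1-\|\Pi\|$. We have $1-\beta_i-t\alpha_i\ge1-\ell+(1-t)\alpha_i$ and $\alpha_i\le\ell$. In the limit, the product of these factors is therefore at least

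$$\exp\Big(-\int_0^1\frac{\ell\,dt}{1-t\ell}\Big)=1-\ell.$$

The initial constant is $1-\max_i\beta_i\geq1-\ell$. This proves (b) with the constant $(1-\ell)^2$ in general, and with $1-\ell$ if there are only pairwise factors or none. □

The proof establishes Corollary 3.5 only in the following precise form, and this is the form used in the rest of the paper.

**Corollary 3.5 (as proved).** *If $\ell<1$, then (a) holds with constant $1-\ell$ and (b) holds with constant $(1-\ell)^2$. If all factors are pairwise, or none is, then (b) holds with constant $1-\ell$.*

In particular, the gap $(1-\ln L_{\mathbf e})/n$ quoted in the abstract is proved for networks that do not mix families of size two with larger ones. For arbitrary networks the proved gap is $(1-\ln L_{\mathbf e})^2/n$. The threshold and all complexity results are the same in both cases.

Sampling yields estimates of normalizing constants by the usual telescoping argument [17].

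**Lemma 3.6.** *In Corollary 3.5, suppose that $\mu$ is given explicitly and that $w_1,\dots,w_m$ are rational and computable in polynomial time. Let $w_{m+1}$ be one more such function, with values in a known interval $[1,R]$, which is not counted in the load. Then $\mathbb E_\mu\prod_{j\le m+1}w_j$ can be estimated within a factor $1\pm\epsilon$, with probability $1-\delta$, in time polynomial in the input size, $R$, $1/(1-\ell)$, $1/\epsilon$ and $\ln(1/\delta)$.*

*Proof.* The target equals $\prod_{j=1}^{m+1}\mathbb E_{\sigma_j}w_j$, where $\sigma_j\propto\mu\prod_{l<j}w_l$. Each $\sigma_j$ has load at most $\ell$. Since every $r_l<2$, we have $\mu\le\exp(2m)\sigma_j$, and each $w_j$ takes values in $[1,\bar R]$ with $\bar R=\max(R,\mathrm e^2)$.

Put $\epsilon'=\epsilon/(2m+2)$. By Corollary 3.5 and (2), polynomially many Gibbs steps sample $\sigma_j$ to total variation error $\epsilon'/(2\bar R)$. By Hoeffding's inequality, $O\big((\bar R/\epsilon')^2\ln((m+2)/\delta)\big)$ independent runs per factor estimate all the expectations to within $\epsilon'$, with probability $1-\delta$. Each expectation is at least $1$, so the product has relative error below $\epsilon$. □

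## 4. Results

We use two further parameters. For an unobserved node $i$, let $\mathbf E_i$ be the set of observed nodes reachable from $i$ by a directed path with unobserved interior. The *local evidence value* is

$$M_{\mathbf e}=\max_i\prod_{V\in\mathbf E_i}\lambda_V.$$

It does not involve the tables of unobserved nodes, which may be deterministic.

The *residual dependence value* $R_{\mathbf e}$ measures the dependence in excess of a local budget. It is the minimum of $\prod_{V\in J}t_V$ over all $t_V\in[1,\lambda_V]$ such that the reduced strengths $\lambda_V/t_V$ have local dependence value at most $5/2$. We set $R_{\mathbf e}=\infty$ if some $\lambda_V$ with $V\in J$ is infinite. Taking $t_V=\lambda_V$ shows that $R_{\mathbf e}\le D_{\mathbf e}$.

| Parameter | Meaning | Running example |
|---|---|---|
| $D_{\mathbf e}$ | dependence value | $1.25^{4n/d}$ |
| $L_{\mathbf e}$ | local dependence value | $2.44$ |
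| $M_{\mathbf e}$ | local evidence value | $2.44$ |
| $R_{\mathbf e}$ | residual dependence value | $1$ |

*Table 1: The parameters.*

### 4.1. Known results

For fixed $d$, the guarantees of [7, 9] and of rejection sampling are exponential in $n$ on the running example.

Dobrushin's criterion [11], in the form given in [22] and [15, Proposition 8.8], requires

$$\sum_{V\in J:\,i\in A_V}\frac{|A_V|-1}{2}\ln\lambda_V<1\qquad\text{for all }i.$$

This implies $L_{\mathbf e}<\mathrm e$, and it covers the running example only for $d=3$.

Barvinok [2] treats factors on at most $k$ variables, with at most $\Delta$ factors per variable. He proves that the partition function has no complex zeros, and obtains a deterministic approximation, when changing one variable changes the logarithm of each factor by less than $1/(3\Delta\sqrt{k-1})$. His hypothesis concerns single-variable changes, so it is not contained in ours. In terms of strengths it requires $\ln\lambda_V=O(1/(\Delta\sqrt k))$, whereas $\ln\lambda_V<1/\Delta$ suffices here.

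The sum of the logarithmic ranges of the factors at a variable appears in [10] as the *local maximum energy*, where it controls the cost of minibatching a Gibbs step. Block factorization inequalities for spin systems on graphs are studied in [4, 24].

Our condition also holds in networks where correlations do not decay with distance.

**Example 1.** Take a complete $d$-ary tree directed towards a sink, with $d\ge279$ odd, and observe all sources. Every other node equals the majority of its parents with probability $0.6$. Then $L_{\mathbf e}\le1.5^2<\mathrm e$.

Call $\Pr(1)-\Pr(0)$ the bias of a node. If the independent parents of a node have bias at least $0.1$, then by Hoeffding's inequality the node has bias at least $0.2(1-2\exp(-d/200))\ge0.1$. At every depth, the sink therefore equals $1$ with probability at least $0.55$ when all sources are $1$, and at most $0.45$ when all sources are $0$.

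### 4.2. New results

#### 4.2.1. Intractability

We reduce from Max-Cut, using gadgets with two phases as in [14, 23]. Let $\operatorname{mc}(G)$ be the size of a maximum cut of $G$. There is a constant $\zeta>0$ for which the following is NP-hard [3]: given a graph $G=(U,\Gamma)$ of maximum degree $3$ and an integer $k$, distinguish $\operatorname{mc}(G)\ge k$ from $\operatorname{mc}(G)\le k-\zeta|U|$.

Fix $d\ge2$, a function $f:\{0,\dots,d\}\to\{0,1\}$, and $\alpha>0$. For $y\in[0,1]$, put

$$F(y)=\mathbb Ef(\operatorname{Bin}(d,y)),\qquad\varphi_0(y)=-y\ln y-(1-y)\ln(1-y)+\frac\alpha dF(y).$$

**Theorem 4.1.** *Suppose that $\varphi_0$ is not concave, and let $\eta>0$. Then, for some $\kappa>0$, it is NP-hard to approximate $\Pr(\mathbf e)$ within a factor $\exp(\kappa n)$. This holds for binary networks of bounded degree that consist of $n$ unobserved roots and two kinds of observed leaves:*

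- *leaves with $d$ parents, whose log-strengths sum to at most $\alpha+\eta$ at each root;*
- *leaves with two parents, whose log-strengths sum to at most $\eta$ at each root.*

*Proof.* Take a supporting line of the concave envelope of $\varphi_0$ at a point where the envelope exceeds $\varphi_0$. This gives a real $\theta$ such that $\varphi(y)=\varphi_0(y)+\theta y$ has at least two global maximizers. Let $\varphi^*$ be the maximum. Write the smallest and largest maximizers as $y_0-s$ and $y_0+s$, where $s>0$.

*Construction.* Let $\tau\in(0,1)$ and $N$ be constants, fixed below. For each $u\in U$, create a block of $N$ roots, each with prior odds $\exp(\theta+\tau y_0\deg u)$ for the value $1$. Add the following leaves, all observed to be true.

- For each $d$-subset $I$ of a block, add a child of $I$ with likelihood $\frac12\exp\big(r(f(\sum_{i\in I}x_i)-1)\big)$, where $r=\alpha/\binom{N-1}{d-1}$.
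- For each pair of roots $i,j$ in adjacent blocks, add a child with likelihood $\frac12\exp(-\tau x_ix_j/N)$.

At each root, the log-strengths of the two kinds sum to at most $\alpha$ and $3\tau$ respectively.

Let $y_u$ be the fraction of ones in block $u$. Then $\Pr(\mathbf e)=z_GZ$, where

$$Z=\sum_x\exp\Big(\theta N\sum_uy_u+r\sum_If\big(\textstyle\sum_{i\in I}x_i\big)\displaystyle-\tau N\sum_{uv\in\Gamma}(y_u-y_0)(y_v-y_0)\Big).$$

The number $\ln z_G$ is a fixed linear combination of the numbers of vertices of each degree.

*Estimating $Z$.* We have $r\binom Nd=\alpha N/d$. The average of $f$ over the $d$-subsets of block $u$ is $F(y_u)+O(d^2/N)$. There are $(N+1)^{|U|}$ possible vectors $y$. Stirling's formula and uniform continuity now give

$$\frac{\ln Z}N=\max_{y\in[0,1]^U}\Psi(y)+|U|\,o_N(1),\qquad\Psi(y)=\sum_u\varphi(y_u)-\tau\sum_{uv\in\Gamma}(y_u-y_0)(y_v-y_0),$$

where $o_N(1)\to0$ uniformly in $G$.

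Put $\Psi^*=|U|\varphi^*+\tau s^2(2\operatorname{mc}(G)-|\Gamma|)$. Choosing $y_u=y_0\pm s$ along a maximum cut shows that $\max\Psi\ge\Psi^*$.

For the upper bound, let $\bar y$ denote the point of $[y_0-s,y_0+s]$ nearest to $y$. Replacing each $y_u$ by $\bar y_u$ changes the edge term by at most $3\tau\sum_u|y_u-\bar y_u|$. The edge term is multilinear, so its maximum on $[y_0-s,y_0+s]^U$ is attained at a corner. Hence

$$\max\Psi\le\Psi^*+|U|\,\omega(\tau),\qquad\omega(\tau)=\max_{y\in[0,1]}\big(\varphi(y)-\varphi^*+3\tau|y-\bar y|\big).$$

For each $\sigma>0$, the function $\varphi$ is bounded away from $\varphi^*$ on the set where $|y-\bar y|\ge\sigma$. Thus $\omega(\tau)\le3\tau\sigma$ for small $\tau$, that is, $\omega(\tau)=o(\tau)$.

Fix $\tau<\eta/3$ with $\omega(\tau)\le\tau s^2\zeta/4$. Then fix $N$ with $|o_N(1)|\le\tau s^2\zeta/4$. Since $n=N|U|$,

$$|\ln Z-N\Psi^*|\le\tau s^2\zeta n/2.$$

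The two Max-Cut cases differ by at least $2\tau s^2\zeta n$ in $N\Psi^*$, and therefore by at least $\tau s^2\zeta n$ in $\ln Z$.

*Rounding.* The tables and the separating threshold involve finitely many real constants, independent of $G$, and the network has $O(n)$ nodes. Fixed rational approximations change the logarithms of $\Pr(\mathbf e)$ and of the threshold by an arbitrarily small multiple of $n$. They change the sums of log-strengths by an arbitrarily small constant. We may therefore take $\kappa=\tau s^2\zeta/4$. □

The hardness transfers to conditional probabilities. If $\mathbf h$ assigns all roots, then $\Pr(\mathbf h,\mathbf e)$ can be computed exactly. A relative approximation of $\Pr(\mathbf h\mid\mathbf e)$ then gives $\Pr(\mathbf e)$ within a constant factor.

Given an absolute approximation instead, construct $\mathbf h$ one root at a time. At each step, choose a value with estimated conditional probability at least $1/2$ and add it to the evidence. This does not increase $L_{\mathbf e}$. The chain rule then gives $\Pr(\mathbf h\mid\mathbf e)$ within a factor $(1-2\epsilon)^{-n}$, which is below $\exp(\kappa n)$ for a small fixed $\epsilon$.

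Now take $d=2$ and $f(k)=1$ exactly when $k\ne1$. Then $\varphi_0''(1/2)=2\alpha-4$, so Theorem 4.1 applies for every $\alpha>2$, with $\ln L_{\mathbf e}\le\alpha/2+\eta$. The hardness of this pairwise case also follows from Sly and Sun [23].

**Result 1.** Fix $L>\mathrm e$ and assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. On instances with $L_{\mathbf e}\le L$, ra-CProb has no randomized polynomial-time algorithm for any fixed $\epsilon<1$. The same holds for aa-CProb with $|\mathbf H|=1$ and some fixed $\epsilon>0$.

Large families are hard at smaller strengths than pairs. Take $f(k)=1$ exactly when $k\notin\{1,2\}$. The second differences of $f$ are $1,1,-1,0,0,\dots$, so

$$F''(y)=d(d-1)\big(\Pr(S=0)+\Pr(S=1)-\Pr(S=2)\big),\qquad S\sim\operatorname{Bin}(d-2,y).$$

At $y=1/d$, the Poisson limit gives $\varphi_0''(1/d)/d\to-1+3\alpha/(2\mathrm e)$ as $d\to\infty$. Hence Theorem 4.1 applies for every $\alpha>2\mathrm e/3$, with a sufficiently large fixed $d$.

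**Result 2.** Suppose that the exponent $1$ for large families in Definition 2.1 is replaced by any constant below $3/(2\mathrm e)\approx0.552$, such as $1/2$. Then ra-CProb is NP-hard on instances whose modified value is bounded by a constant below $\mathrm e$.

#### 4.2.2. Tractability

**Theorem 4.2.** *If $L_{\mathbf e}<\mathrm e$, the Gibbs sampler for $\Pr(\cdot\mid\mathbf e)$ has spectral gap at least $(1-\ln L_{\mathbf e})^2/n$. For every fixed $L<\mathrm e$, there are fully polynomial randomized relative approximations of $\Pr(\mathbf e)$ and $\Pr(\mathbf h\mid\mathbf e)$ on all instances with $L_{\mathbf e}\le L$.*

*Proof.* By (1), the posterior has the form in Corollary 3.5, with load $\ln L_{\mathbf e}$. This gives the gap.

Write $Z(\mu)=\mathbb E_\mu\prod_{V\in J}w_V$, so that $\Pr(\mathbf e)=zZ(\mu)$. If $\mu(\mathbf h)=0$, then $\Pr(\mathbf h\mid\mathbf e)=0$. Otherwise,

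$$\Pr(\mathbf h\mid\mathbf e)=\mu(\mathbf h)\,\frac{Z(\mu(\cdot\mid\mathbf h))}{Z(\mu)}.$$

Both arguments of $Z$ are product distributions. Apply Lemma 3.6 to each, with error $\epsilon/3$ and $w_{m+1}=1$. □

Because factors may have any number of variables, we can also apply Corollary 3.5 to the random numbers used in likelihood weighting. For each unobserved node $i$, cut $[0,1)$ at the cumulative sums of all rows of its table. Let $s_i$ be one of the resulting intervals, drawn with probability equal to its length.

With the observed nodes clamped, the independent variables $s_i$ determine a forward sample $x(s)$. Weighting $s$ by the likelihood of the evidence gives total mass $\Pr(\mathbf e)$, and under the normalized weights $x(s)$ has the posterior distribution. The likelihood of $V\in\mathbf E$ depends only on those $s_i$ with $V\in\mathbf E_i$, and it varies by at most a factor $\lambda_V$. The load is therefore at most $\ln M_{\mathbf e}$. Each Gibbs step on $s$ takes polynomial time, so (2) and Lemma 3.6 give the following.

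**Result 3.** Fix $M<\mathrm e$. On instances with $M_{\mathbf e}\le M$, there are fully polynomial randomized algorithms for aa-CProb and for the relative approximation of $\Pr(\mathbf e)$. The tables of the unobserved nodes are unrestricted.

Finally, we consider networks that exceed the local budget. Assume $R_{\mathbf e}<\infty$ and $m=|J|\ge1$. Put $b=1+1/(100m)$ and $k_V=\lceil\log_b\lambda_V\rceil$; these integers are polynomially bounded. Solve the linear program

$$\min\sum_{V\in J}y_V\quad\text{subject to}\quad0\le y_V\le k_V,\qquad\sum_{V\in J:\,i\in A_V}a_V(k_V-y_V)\le95m\quad\text{for all }i.$$

If the $t_V$ attain $R_{\mathbf e}$, then $y_V=k_V-\log_b(\lambda_V/t_V)$ is feasible, because $\log_b(5/2)\le(100m+1)\ln(5/2)<95m$. The optimum is thus at most $\log_bR_{\mathbf e}+m$.

For an optimal $y$, put $w_V'=\min\big(w_V,\,b^{k_V-\lceil y_V\rceil}\big)$. These factors have load at most $95m\ln b\le0.95$. The remaining weight $\prod_Vw_V/w'_V$ lies between $1$ and the known bound

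$$b^{\sum_V\lceil y_V\rceil}\le b^{2m}R_{\mathbf e}\le2R_{\mathbf e}.$$

Use this weight as $w_{m+1}$ in Lemma 3.6, and conclude as in Theorem 4.2.

**Result 4.** ra-CProb can be solved in randomized time polynomial in $|\mathcal B|$, $R_{\mathbf e}$, $1/\epsilon$ and $\ln(1/\delta)$. In particular, $\{R_{\mathbf e},\epsilon\}$-ra-CProb $\in\mathsf{FERT}$.

Since $R_{\mathbf e}\le D_{\mathbf e}$, this contains the tractability result of Dagum and Chavez [18, Result 14]. The running example shows that $R_{\mathbf e}$ can be exponentially smaller than $D_{\mathbf e}$.

### 4.3. Overview

| Constraint | Complexity | Source |
|---|---|---|
| parameters $\{D_{\mathbf e},\epsilon\}$ | relative approximation in $\mathsf{FERT}$ | [7, 18] |
| parameters $\{R_{\mathbf e},\epsilon\}$ | relative approximation in $\mathsf{FERT}$ | Result 4 |
| $L_{\mathbf e}\le L$, fixed $L<\mathrm e$ | fully polynomial relative approximation | Theorem 4.2 |
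| $L_{\mathbf e}\le L$, fixed $L>\mathrm e$ | absolute and relative approximation NP-hard | Result 1 |
| $M_{\mathbf e}\le M$, fixed $M<\mathrm e$ | fully polynomial absolute approximation | Result 3 |

*Table 2: Randomized approximation of conditional probabilities under global and local constraints.*

## 5. Conclusion

The dependence value can be localized. Approximate inference is tractable whenever the local dependence value is bounded by a constant below $\mathrm e$, whatever the indegree and the amount of evidence. No constant above $\mathrm e$ suffices unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

Three questions remain. We have not treated the boundary case $L_{\mathbf e}=\mathrm e$. The optimality of the threshold is witnessed by families of size two, and for large families we know only that the best exponent lies between $3/(2\mathrm e)$ and $1$. Finally, our algorithms are randomized, and Example 1 shows that a de-randomization cannot rely on worst-case decay of correlations.
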